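# The Optimal Rate of Additive Boosting from Weak Classifiers and Its Application to Ranking Refinement

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ranking refinement algorithm of Jin, Valizadegan and Li builds a ranking function as a weighted sum of binary classifiers, and its objective was reported to decrease exponentially. We determine the best rate that any method of this form can guarantee when the classifiers come from a black-box weak learner with a fixed edge $\rho\in(0,1)$ on every weighted labeling of the $n$ items. For an explicit constant $C(\rho)$, reproducing a total order takes $(1+o(1))\ln^2 n/C(\rho)$ rounds. For $n\ge1/\varepsilon$, misordering at most $\varepsilon n^2$ pairs takes $(1+o(1))\ln^2(1/\varepsilon)/(2C(\rho))$ rounds. Minimizing the refinement objective to relative error $\varepsilon$ takes half as many, provided that its noise parameter is fixed and constant scores are suboptimal by a fixed factor. The lower bounds allow arbitrary adaptive queries and coefficients chosen after the last round. Thus no additive booster converges exponentially at a rate independent of $n$. We also show that the original algorithm can need $\Omega(1/\varepsilon)$ rounds even with a perfect classifier.

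**General Terms:** Algorithms, Theory.

**Keywords:** Learning to Rank, Boosting, Lower Bounds, Drifting Games.

## 1. INTRODUCTION

Ranking refinement combines a base ranker with pairwise feedback from users. Jin, Valizadegan and Li [1] formulate it as minimizing the product $L_p$ of two exponential ranking losses. Their algorithm, Multiplicative Ranking Refinement (MRR), reduces ranking to classification. Each round gives every item a binary label and a weight, trains a classifier, and adds a multiple of that classifier to the scores. They argue that $L_p$ then decreases exponentially.

We ask how many rounds such a reduction needs. We keep the classifier interface and the additive output, and leave every other choice to the algorithm. We call this setting **additive boosting**. Two known cases suggest that logarithmically many rounds might suffice for a learner with edge $\rho$:

**Two relevance levels.** AdaBoost [3] puts all relevant items above all irrelevant ones in $O(\rho^{-2}\log n)$ rounds.

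**Non-additive output.** Output-code boosting [6] can treat the $n$ ranks as classes. It recovers all of them in $O(\rho^{-2}\log n)$ rounds, using one score per class.

We prove that a single additive score for a full ranking costs another logarithmic factor, and we find the exact leading constant. The results hold for fixed $\rho\in(0,1)$ and a worst-case weak learner. The constant $C(\rho)$, defined in (3), is asymptotic to $\rho^2$ for small $\rho$.

| Goal | Optimal rounds, up to a factor $1+o(1)$ | Conditions |
|---|---|---|
| $L_p\le(1+\varepsilon)\min L_p$ | $\ln^2(1/\varepsilon)/(4C(\rho))$ | $n\ge1/\varepsilon$; fixed noise parameter; constant scores suboptimal by a fixed factor |
| At most $\varepsilon n^2$ misordered pairs | $\ln^2(1/\varepsilon)/(2C(\rho))$ | $n\ge1/\varepsilon$ |
| No misordered pair | $\ln^2 n/C(\rho)$ | $n\to\infty$ |

The best guarantee after $m$ rounds is therefore of the form $e^{-\Theta(\sqrt m)}$. The reason is that fine distinctions need small coefficients, while small coefficients cannot repair the errors left by large ones. Failure must be made rare separately at each scale.

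MRR itself can be exponentially slower than this optimum. Section 4 gives an instance on which it needs $\Omega(1/\varepsilon)$ rounds with a perfect classifier. The same instance refutes Theorem 3 of [1].

## 2. RELATED WORK

For binary classification, Freund [2] showed that a majority vote needs $\Theta(\rho^{-2}\log(1/\varepsilon))$ weak hypotheses. The idea of a weak learner that errs at random comes from his lower bound. Our learner also correlates the errors of neighboring items, and our analysis finds a scale at which the booster's coefficients give too little protection. Like Freund's, our bounds put no restriction on the hypothesis class. Alon et al. [12] study what restricted classes and other aggregation rules can achieve.

RankBoost [4] introduced additive boosting for pairwise ranking losses. Grubb and Bagnell [8] and Telgarsky [9] prove linear convergence for suitable convex objectives, with constants that depend on the instance. For example, a classification edge $\rho$ guarantees only an edge $\rho/\sqrt n$ in the sense of [8]. Their bound for well-conditioned objectives then becomes $O(n\rho^{-2}\log(1/\varepsilon))$. Mukherjee, Rudin and Schapire [10] prove an $\Omega(1/\varepsilon)$ lower bound that is specific to AdaBoost. We know of no earlier $\log^2$ lower bound for all additive boosters.

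The order of our upper bounds is not new. Duffy and Helmbold [7] use classifiers for regression in stages of decreasing scale, and one can also boost each binary digit of the target separately. Doing the latter with the standard AdaBoost bound exceeds our optimal count for a total order by a factor tending to $2/\ln2$ as $\rho\to0$. We obtain the optimal constant by combining Schapire's drifting-game potentials [5] with a new step schedule and analysis.

Variani et al. [11] obtain distortion $e^{-\Theta(\sqrt m)}$ in noisy search for non-adaptive policies that repeatedly query binary digits. They contrast this with the exponential rate of adaptive search. In our setting the square root persists under full adaptivity, because the output is additive.

## 3. ADDITIVE BOOSTING FOR RANKING

### 3.1 Problem Definition

The items are $1,\dots,n$, and a ranking function is a vector $F\in\mathbb R^n$. We set $\operatorname{sign}(0)=1$.

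In round $t$ the booster submits $w\in\mathbb R^n$, which gives item $i$ the label $\operatorname{sign}(w_i)$ and the weight $|w_i|$. A *weak learner with edge $\rho$* may return any $h_t\in\{-1,1\}^n$ such that

$$\sum_i w_ih_t(i)\ge\rho\sum_i|w_i|.\tag{1}$$

After $m$ rounds the booster chooses real coefficients and outputs

$$F=\alpha_0+\sum_{t=1}^m\alpha_th_t.\tag{2}$$

The booster knows the whole instance and has unlimited computing power. It *achieves* a goal if it does so against every such learner, with probability at least $1/2$ if it is randomized. The intercept $\alpha_0$ makes this model cover the $\{0,1\}$-valued classifiers of [1]. All errors are measured on the $n$ given items.

A *refinement instance* consists of two $n\times n$ matrices. The base ranker gives $W\ge0$ with $W_{ij}+W_{ji}=1$. The feedback gives $T$ with entries in $[\eta/2,1-\eta/2]$, where $\eta\in(0,1]$ is the noise parameter. This includes the encodings of [1], whose experiments use $\eta=1/2$. The objective is

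$$L_p(F)=E_W(F)E_T(F),\qquad E_M(F)=\sum_{i,j}M_{ij}e^{F_j-F_i}.$$

We write $L_p^*$ for its minimum over $\mathbb R^n$.

When the target is a total order, we number the items from worst to best. The number of misordered pairs is then

$$\operatorname{inv}(F)=\#\{i<j:F_i\ge F_j\}.$$

### 3.2 The Optimal Number of Rounds

Let $\xi,\xi_1,\xi_2,\dots$ be independent signs with mean $-\rho$, and put

$$\Lambda(x)=\ln\mathbb E e^{x\xi}=\ln(\cosh x-\rho\sinh x).$$

This convex function vanishes at $0$ and at $x_0=\ln\frac{1+\rho}{1-\rho}$, and is negative between them. Define

$$\kappa(x)=\max\{-\Lambda(x),0\},\qquad C=C(\rho)=\int_0^{x_0}\frac{\kappa(x)}x\,dx.\tag{3}$$

The integrand is at most $\rho$, so $C$ is continuous on $(0,1)$. Substituting $x=\rho y$ shows that $C/\rho^2\to\int_0^2(1-y/2)\,dy=1$ as $\rho\to0$.

**THEOREM 1.** *Fix $\rho\in(0,1)$, $\eta\in(0,1]$ and $c_0>0$. For every refinement instance with $n\ge1/\varepsilon$ and $L_p(0)\ge(1+c_0)L_p^*$, the least number of rounds in which a booster can achieve $L_p(F)\le(1+\varepsilon)L_p^*$ is*

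$$(1+o(1))\frac{\ln^2(1/\varepsilon)}{4C(\rho)}\qquad(\varepsilon\to0),$$

*uniformly over these instances. The upper bound needs neither condition on the instance.*

The second condition holds in the simplest case: a fully trusted base ranker with distinct scores and no feedback. For even $n$, giving score $\ln2$ to the better half and $0$ to the rest multiplies $L_p(0)$ by $27/32$.

The next two theorems concern the ranking alone, so the booster may space its scores in any way.

**THEOREM 2.** *Fix $\rho\in(0,1)$. Uniformly over $n\ge1/\varepsilon$, the least number of rounds in which a booster can achieve $\operatorname{inv}(F)\le\varepsilon n^2$ is*

$$(1+o(1))\frac{\ln^2(1/\varepsilon)}{2C(\rho)}\qquad(\varepsilon\to0).$$

**THEOREM 3.** *Fix $\rho\in(0,1)$. The least number of rounds in which a booster can achieve $\operatorname{inv}(F)=0$ is*

$$(1+o(1))\frac{\ln^2n}{C(\rho)}\qquad(n\to\infty).$$

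We prove the three theorems together. Let $q=2,1,0$ for Theorems 1, 2, 3 respectively, and set $\varepsilon=1/n$ when $q=0$. Write $\ell=\ln(1/\varepsilon)$. Let $V=\ell/2$ if $q=2$, and $V=\ell$ otherwise. Then

$$\int_0^V(\ell-qv)\,dv=A_q\ell^2,\qquad A_2=\tfrac14,\quad A_1=\tfrac12,\quad A_0=1,\tag{4}$$

and each theorem claims $(1+o(1))A_q\ell^2/C$ rounds. Throughout, $\delta\in(0,1/16)$ is fixed and $\varepsilon$ is sufficiently small. Implied constants may depend on the fixed parameters, including $\delta$.

### 3.3 Objective Function

The first lemma compares the excess of $L_p$ with a squared error, using constants independent of $n$.

**LEMMA 1.** *There are $D,c_1,c_2>0$, depending only on $\eta$, such that $L_p$ has a minimizer $F^*\in[-D,D]^n$ and, for every $F=F^*+d$,*

$$\frac{c_1}n\min_{z\in\mathbb R}\sum_i\min\{(d_i-z)^2,1\}\ \le\ \frac{L_p(F)}{L_p^*}-1\ \le\ \frac{c_2}n\sum_id_i^2e^{4|d_i|}.$$

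The proof is in Appendix A.

### 3.4 An Optimal Boosting Algorithm

Algorithm 1 fits a target vector $y$ under a loss $\psi$. We take $\psi(x)=|x|^q$ for $q=1,2$, and $\psi(x)=\mathbf 1[|x|\ge\varepsilon/2]$ for $q=0$.

The steps are fixed in advance. Since $C=\int_0^\infty\kappa(x_0e^{-v})\,dv$, we can choose constants $\Delta>0$ and $k_0\in\mathbb N$ with

$$\kappa_0:=\sum_{k=1}^{k_0}\kappa(x_0e^{-k\Delta})\ge\frac{(1-\delta)C}{\Delta}.$$

Let $J=\lceil(V+\delta\ell)/\Delta\rceil$. Phase $j=0,\dots,J+k_0$ consists of

$$m_j=\left\lceil\frac{(\ell-qj\Delta)_++\delta\ell}{\kappa_0}\right\rceil\ \text{ rounds with step }\ \alpha_t=\frac{e^{-j\Delta}}{\sqrt\ell}.\tag{5}$$

**Algorithm 1** Boosting with scheduled steps

1. Set $\phi_m=\psi$ and $\phi_{t-1}(x)=\min_{\sigma=\pm1}\mathbb E\,\phi_t(x+\sigma\alpha_t\xi)$ for $t=m,\dots,1$.
2. Set $F=0$.
3. For $t=1,\dots,m$:
   - Submit $w_i=\frac12[\phi_t(F_i-y_i-\alpha_t)-\phi_t(F_i-y_i+\alpha_t)]$.
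   - Receive $h_t$ and update $F\leftarrow F+\alpha_th_t$.

**LEMMA 2.** *Fix $D>0$. The schedule (5) satisfies $\sum_t\alpha_t=O(\sqrt\ell)$ and*

$$m\le\frac{(A_q+3\delta+o(1))\,\ell^2}{(1-\delta)C}.$$

*For every $n$, every $y\in[-D,D]^n$ and every weak learner with edge $\rho$, Algorithm 1 gives $\frac1n\sum_i\psi(F_i-y_i)\le\varepsilon^{1+\delta/2}$.*

The proof is in Appendix B. Writing $d=F-y$, we obtain the three upper bounds.

- For $q=2$, take $y=F^*$. Every $|d_i|$ is $O(\sqrt\ell)$, so Lemma 1 bounds the relative excess by $c_2e^{O(\sqrt\ell)}\varepsilon^{1+\delta/2}\le\varepsilon$.
- For $q=1$, take $y_i=i/n$. A misordered pair has $|d_i|+|d_j|\ge|i-j|/n$. Charge it to the item with the larger error. Item $i$ is charged at most $4n|d_i|$ times, so $\operatorname{inv}(F)\le4n^2\varepsilon^{1+\delta/2}\le\varepsilon n^2$.
- For $q=0$, again take $y_i=i/n$. Fewer than one item has $|d_i|\ge1/(2n)$, so $F$ is strictly increasing.

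Since $\delta$ is arbitrary, the upper bounds in Theorems 1–3 follow.

### 3.5 Lower Bound for All Additive Boosters

The key step shows that every sequence of too few coefficients has a suffix in which the learner's errors are likely enough to outweigh its edge.

**LEMMA 3.** *Let $m=\lfloor(A_q-4\delta)\ell^2/C\rfloor$. For every $a\in[0,1]^m$ with $\max_ta_t=1$, there are a round $\tau$, a scale $1\le s\le e^V\varepsilon^\delta$ and a number $u\ge1/s$ such that*

$$\sum_{t\ge\tau}a_t\le m^2u,\qquad p:=\Pr\Big[\sum_{t\ge\tau}a_t\xi_t\ge u\Big]\ge\varepsilon^{1-\delta/2}s^q.\tag{6}$$

The proof, in Appendix C, explains the constants. The protection at scale $s$ is measured by $\sum_t\kappa(sa_t)$. Integrated over $\ln s$, each nonzero coefficient contributes exactly $C$, whatever its size or position. The total protection required is the area (4).

Appendix D builds a weak learner that moves each item by $u$ in either prescribed direction with probability at least $p$, apart from a few exceptional items. The construction defeats all coefficient vectors at once, which completes the proofs of Theorems 1–3.

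## 4. A SLOW INSTANCE FOR MRR

In our notation, a round of MRR [1] computes

$$\gamma_{ij}=M_{ij}e^{F_j-F_i},\qquad M=\frac W{E_W(F)}+\frac T{E_T(F)},\qquad w_i=\sum_j(\gamma_{ij}-\gamma_{ji}),\tag{7}$$

so that $w=-\nabla\ln L_p(F)$. It asks for a classifier $h$ maximizing $\theta=\frac12\sum_iw_ih(i)$. Let $\mu$ be the sum of $\gamma_{ij}$ over pairs with $h(i)>h(j)$, and $\nu$ the sum over pairs with $h(i)<h(j)$. Up to a common shift of all scores, the update is $F\leftarrow F+\alpha h/2$ with $\alpha=\frac12\ln(\mu/\nu)$.

**THEOREM 4.** *There is $c>0$ such that the following holds for all large even $n$. Let all base scores be equal and let $\eta=1/2$. Let the feedback place item $1$ above all others and item $n$ below all others. For a learner that always returns a suitable maximizer of $\theta$ over $\{-1,1\}^n$, each of the first $\lfloor cn\rfloor$ iterates of MRR satisfies $L_p(F)>(1+c/n)L_p^*$.*

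The proof is in Appendix E. With $\varepsilon=c/n$, MRR needs $\Omega(1/\varepsilon)$ rounds, while Theorem 1 gives $O(\log^2(1/\varepsilon))$.

**Remark:** Theorem 3 of [1] asserts that $L_p(F)\le L_p(0)\exp(-\sum_t\theta_t)$. This fails on the instance above, even with any positive constant inserted in the exponent. Convexity of $\ln L_p$ gives

$$\ln(L_p(F)/L_p^*)\le\|w\|_1\|F-F^*\|_\infty=O(\theta),$$

since these iterates are bounded (Appendix E). Hence the first $\lfloor cn\rfloor$ values of $\theta$ sum to $\Omega(1)$. However, every $F$ has $L_p(F)\ge n^4/8=(1-O(1/n))L_p(0)$. The proof in [1] establishes $\theta\ge(\sqrt\mu-\sqrt\nu)^2$ at a step that needs the reverse inequality.

## 5. CONCLUSION

For a black-box weak learner with fixed edge, we determined the number of rounds that additive boosting needs for three ranking goals, including the leading constants. On sufficiently long lists the optimal error is $e^{-\Theta(\sqrt m)}$. This rules out an exponential rate independent of the list length, and it improves exponentially on the worst-case round count of MRR. The exact constants for $n\ll1/\varepsilon$ in Theorems 1 and 2, and the rates for particular hypothesis classes, remain open.

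## 6. REFERENCES

[1] R. Jin, H. Valizadegan, and H. Li. Ranking refinement and its application to information retrieval. In *WWW*, 2008.

[2] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2), 1995.

[3] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Computer and System Sciences*, 55(1), 1997.

[4] Y. Freund, R. Iyer, R. E. Schapire, and Y. Singer. An efficient boosting algorithm for combining preferences. *JMLR*, 4, 2003.

[5] R. E. Schapire. Drifting games. *Machine Learning*, 43(3), 2001.

[6] R. E. Schapire. Using output codes to boost multiclass learning problems. In *ICML*, 1997.

[7] N. Duffy and D. Helmbold. Boosting methods for regression. *Machine Learning*, 47, 2002.

[8] A. Grubb and J. A. Bagnell. Generalized boosting algorithms for convex optimization. In *ICML*, 2011.

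[9] M. Telgarsky. A primal-dual convergence analysis of boosting. *JMLR*, 13, 2012.

[10] I. Mukherjee, C. Rudin, and R. E. Schapire. The rate of convergence of AdaBoost. *JMLR*, 14, 2013.

[11] E. Variani, K. Lahouel, A. Bar-Hen, and B. Jedynak. Non-adaptive policies for 20 questions target localization. arXiv:1504.05996, 2015.

[12] N. Alon, A. Gonen, E. Hazan, and S. Moran. Boosting simple learners. In *STOC*, 2021.

## APPENDIX

## A. PROOF OF LEMMA 1

Implied constants in this proof depend only on $\eta$.

**The minimizer.** The objective is invariant under common shifts. Normalize $F$ so that

$$\frac1n\sum_ie^{F_i}=\frac1n\sum_ie^{-F_i}=:S\ge1.$$

By Markov's inequality, at least $n/2$ items have $|F_i|\le\ln(4S)$. Among them is a set $B$ of at least $n/4$ items whose scores have the same sign. For $i,j\in B$ we have $e^{F_j-F_i}\ge1/(4S)$, and $\sum_{i,j\in B}W_{ij}=|B|^2/2$. Therefore

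$$\frac{n^2}{128S}\le E_W\le S^2n^2,\qquad\frac\eta2S^2n^2\le E_T\le S^2n^2.$$

As $L_p(0)\le n^4/2$, the inequality $L_p(F)\le L_p(0)$ forces $S\le128/\eta$. By compactness a normalized minimizer $F^*$ exists, and both $E_W(F^*)$ and $E_T(F^*)$ are $\Theta(n^2)$.

At $F^*$, every entry of the matrix $M$ in (7) is thus $\Theta(n^{-2})$. Stationarity reads

$$e^{2F_i^*}=\frac{\sum_jM_{ij}e^{F_j^*}}{\sum_jM_{ji}e^{-F_j^*}}.\tag{8}$$

By the normalization the right side is $\Theta(1)$, which gives $|F_i^*|\le D$.

**The two bounds.** Draw a pair $(i,j)$ with probability proportional to $W_{ij}e^{F_j^*-F_i^*}$. Independently draw $(i',j')$ in the same way from $T$. Let $X=d_j-d_i+d_{j'}-d_{i'}$. Then $L_p(F)/L_p^*=\mathbb Ee^X$, and stationarity gives $\mathbb EX=0$. The relative excess therefore equals $\mathbb E[e^X-1-X]$. For all real $X$,

$$\tfrac13\min\{X^2,1\}\le e^X-1-X\le X^2e^{|X|}.$$

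For the upper bound, $X^2e^{|X|}$ is at most the sum of $16d_k^2e^{4|d_k|}$ over the four sampled indices $k$. Each index takes any given value with probability $O(1/n)$.

For the lower bound, each pair $(i',j')$ has probability $\Omega(n^{-2})$. With $i,j,i'$ fixed, $X$ has the form $d_{j'}-z$. Summing first over $j'$ gives the claim. □

## B. PROOF OF LEMMA 2

Summing (5) gives

$$m\le\frac1{\Delta\kappa_0}\int_0^{V+\delta\ell}\big((\ell-qv)_++\delta\ell\big)\,dv+O(\ell),$$

and the integral is at most $(A_q+3\delta)\ell^2$. Since $m_j=O(\ell)$ and the steps decay geometrically, $\sum_t\alpha_t=O(\sqrt\ell)$.

**Reduction to a random walk.** This step is the argument of [5]. Let $r_i=F_i-y_i$ before round $t$, and let $\bar\phi_i=\frac12[\phi_t(r_i+\alpha_t)+\phi_t(r_i-\alpha_t)]$. Then

$$\phi_t(r_i+\alpha_th_t(i))=\bar\phi_i-w_ih_t(i),\qquad\phi_{t-1}(r_i)=\bar\phi_i-\rho|w_i|.$$

By (1), the total potential never increases. The final loss is therefore at most $\sum_i\phi_0(-y_i)$.

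Fix $X_0\in[-D,D]$ and set $X_t=X_{t-1}+\operatorname{sign}(X_{t-1})\alpha_t\xi_t$. Backward induction gives $\phi_0(X_0)\le\mathbb E\psi(X_m)$. Checking both values of $\xi_t$ gives

$$|X_t|\le\max\{|X_{t-1}|+\alpha_t\xi_t,\ \alpha_t\}.$$

Hence $|X_m|\le\max_{0\le\tau\le m}R_\tau$, where

$$R_0=D+\sum_{t\ge1}\alpha_t\xi_t,\qquad R_\tau=\alpha_\tau+\sum_{t>\tau}\alpha_t\xi_t\quad(\tau\ge1).$$

It suffices to bound $\sum_\tau\mathbb E\psi((R_\tau)_+)$.

**Rounds $\tau$ in a phase $j\le J$.** Both the steps and the phase lengths are nonincreasing. Apply Markov's inequality to $e^{x_0R_\tau/\alpha_\tau}$ and keep only the next $k_0$ phases:

$$\Pr[R_\tau>0]\le\exp\Big(x_0-\sum_{t>\tau}\kappa(x_0\alpha_t/\alpha_\tau)\Big)\le e^{x_0-\kappa_0m_{j+k_0}}=O(\varepsilon^{1+\delta}e^{qj\Delta}).$$

Since $R_\tau\le me^{-j\Delta}$ always, this round contributes $O(m^2\varepsilon^{1+\delta})$.

**Rounds $\tau$ in a phase $j>J$.** Here $R_\tau\le me^{-V}\varepsilon^\delta$. The contribution is at most $m^2\varepsilon^{1+\delta}$ for $q=1,2$, and it is zero for $q=0$.

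**The term $\tau=0$.** Markov's inequality for $e^{x_0\sqrt\ell R_0}$ gives $\Pr[R_0>0]\le e^{O(\sqrt\ell)}\varepsilon^{1+\delta}$ in the same way. Also $R_0=O(\sqrt\ell)$.

The $m+1$ contributions sum to at most $\varepsilon^{1+\delta-o(1)}\le\varepsilon^{1+\delta/2}$. □

## C. PROOF OF LEMMA 3

**Choosing the scale.** Let $K(s)=\sum_t\kappa(sa_t)$. By (3),

$$\int_{-\infty}^\infty K(e^v)\,dv\le Cm\le(A_q-4\delta)\ell^2.$$

By (4), the integral of $\ell-qv-\delta\ell$ over $[\delta\ell,V-\delta\ell]$ is at least $(A_q-3\delta)\ell^2$. So there is $s\in[\varepsilon^{-\delta},e^V\varepsilon^\delta]$ with

$$K:=K(s)\le(1-\delta)\ell-q\ln s.\tag{9}$$

**Two inequalities.** There is $c\ge1$, depending only on $\rho$, such that for all $x\ge0$,

$$x^2\Lambda''(x)\le c\,(x\Lambda'(x)-\Lambda(x)),\qquad x\Lambda'(x)\ge\rho x-2\rho x_0.\tag{10}$$

For the first, note that $x\Lambda'(x)-\Lambda(x)=\int_0^xz\Lambda''(z)\,dz$. The ratio of $x^2\Lambda''(x)$ to this integral is continuous, tends to $2$ at zero, and tends to $0$ at infinity. For the second, $\Lambda'$ is increasing, with $\Lambda'(0)=-\rho$ and $\Lambda'(x_0)=\rho$.

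**Choosing the suffix.** For $1\le t\le m$ put $z_t=sa_t$. Define

$$\mu_\tau=\sum_{t\ge\tau}z_t\Lambda'(z_t),\qquad b=16c+4\sqrt{cK}=O(\sqrt\ell).$$

By (10), $\mu_1\ge\rho s-2\rho x_0m\ge b$, because $s\ge\varepsilon^{-\delta}$ and $m=O(\ell^2)$. Let $\tau$ be the last index with $\mu_\tau\ge b$. Then $\mu_{\tau+1}<b$, where $\mu_{m+1}=0$. Define $u$ by

$$su=z_\tau+\mu_{\tau+1}-b/2.$$

Since $\Lambda'<1$, we have $su\ge\mu_\tau-b/2\ge\mu_\tau/2\ge1$. Using (10) again,

$$\sum_{t\ge\tau}z_t\le\mu_\tau/\rho+2x_0m\le(2/\rho+2x_0m)\,su\le m^2su.$$

This proves the first part of (6).

**The probability.** We use Cramér's exponential change of measure. Let $Y=\sum_{t>\tau}z_t\xi_t$, and let $Q$ have density $\exp(Y-\sum_{t>\tau}\Lambda(z_t))$ with respect to the original law. Under $Q$ the signs remain independent, $Y$ has mean $\mu_{\tau+1}$, and

$$\operatorname{Var}_QY=\sum_{t>\tau}z_t^2\Lambda''(z_t)\le c(\mu_{\tau+1}+K)\le c(b+K)\le b^2/8.$$

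By Chebyshev's inequality, the event $|Y-\mu_{\tau+1}|\le b/2$ has $Q$-probability at least $1/2$. On this event the density is at most $e^{3b/2+K}$. If the event occurs and also $\xi_\tau=1$, then $\sum_{t\ge\tau}z_t\xi_t\ge su$. By (9),

$$p\ge\frac{1-\rho}4e^{-K-3b/2}\ge\varepsilon^{1-\delta}s^qe^{-O(\sqrt\ell)}\ge\varepsilon^{1-\delta/2}s^q.\qquad\square$$

## D. PROOF OF THE LOWER BOUNDS IN THEOREMS 1–3

Fix $0<\rho_0<\rho$ and take $m$ as in Lemma 3. We construct a random learner with edge $\rho_0$ against which any $m$-round booster succeeds with probability $o(1)$. By averaging, some fixed learner then defeats the booster. Since $\delta$ is arbitrary and $C$ is continuous, letting $\rho\downarrow\rho_0$ proves the lower bounds for edge $\rho_0$.

### D.1 The learner

Split the items into consecutive *groups* of size $g$, the last possibly shorter. Take $g=1$ for $q=1,2$, and $g=2m^2+3$ for $q=0$. For each group $B$ and round $t$, draw $Z_{B,t}$ independently. It equals $*$ with probability $\rho$, and each of $\pm1$ with probability $(1-\rho)/2$.

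Given a query, normalized so that $\|w\|_1=1$, call $B$ *heavy* if $\omega_B:=\sum_{i\in B}|w_i|>1/m$. (If $w=0$, no group is heavy.) For $i\in B$, answer

$$h_t(i)=\begin{cases}\operatorname{sign}(w_i)&\text{if $B$ is heavy or }Z_{B,t}=*,\\(-1)^iZ_{B,t}&\text{otherwise.}\end{cases}$$

If this answer has edge below $\rho_0$, replace it by $\operatorname{sign}(w)$. The learner is then always valid.

Replacements are rare. Given the past, the groups that are not heavy make independent contributions to $\sum_iw_ih_t(i)$. Each lies in $[-\omega_B,\omega_B]$ and has mean $\rho\omega_B$, and these groups satisfy $\sum\omega_B^2\le1/m$. Heavy groups contribute their full weight. By Hoeffding's inequality, the probability of any replacement is at most $m\exp(-(\rho-\rho_0)^2m/2)=o(1)$.

Call a group *clean* if it is never heavy. Fewer than $m^2$ groups are not clean.

### D.2 Controlling all coefficient vectors

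Let $N=\lceil\varepsilon^{-2}\rceil$. Consider the grid of vectors $(\tilde\alpha_0,\dots,\tilde\alpha_m,\beta)$ whose entries are multiples of $1/N$, with $\max_{t\ge1}|\tilde\alpha_t|=1$ and $|\tilde\alpha_0|,|\beta|\le N$. For $q=0,1$ we take $\tilde\alpha_0=\beta=0$. The grid has $e^{O(\ell^3)}$ points.

For each grid point, fix $\tau,s,u,p$ from Lemma 3 with $a_t=|\tilde\alpha_t|$, and write

$$\tilde F=\tilde\alpha_0+\sum_{t=1}^m\tilde\alpha_th_t,\qquad G=\tilde\alpha_0+\sum_{1\le t<\tau}\tilde\alpha_th_t.$$

For $i\in B$, let $\xi_t=1$ if $Z_{B,t}=(-1)^i\operatorname{sign}(\tilde\alpha_t)$, and $\xi_t=-1$ otherwise. Say that $i$ is *pushed up* if $\sum_{t\ge\tau}a_t\xi_t\ge u$. Define *pushed down* in the same way, with $-(-1)^i$ in place of $(-1)^i$. These events have three properties.

- Each has probability $p$. Events for different groups are independent of each other and of $G$.
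- Suppose no answer is replaced and $B$ is clean. If $i$ is pushed up, then $\tilde F_i\ge G_i+u$, because $\tilde\alpha_th_t(i)\ge a_t\xi_t$ for every $t$. Likewise, if $i$ is pushed down, then $\tilde F_i\le G_i-u$.
- If $i$ and $i+1$ are in one group, then $i$ is pushed up exactly when $i+1$ is pushed down.

Below, we use $G$ to select at most $\varepsilon^{-2}$ lists for each grid point. A list contains items from distinct groups, each with a prescribed direction, and its length $k$ satisfies $kp\ge\varepsilon^{-\delta/3}$. Given $G$, the number of listed items pushed in their prescribed directions is binomial. By the Chernoff bound, it is below $kp/2$ with probability at most $\exp(-\varepsilon^{-\delta/3}/8)$.

Take a union bound over the grid and the lists, and discard the groups that are not clean. With probability $1-o(1)$, no answer is replaced and the following holds:

> **(P)** For every grid point and every selected list of length $k$, at least $kp/4$ listed items lie in clean groups and are pushed in their prescribed directions.

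We show that the booster then fails. Let $F$ be its output and $\bar\alpha=\max_{t\ge1}|\alpha_t|$. Constant scores fail all three goals, so assume $\bar\alpha>0$. We will round the coefficients of $F/\bar\alpha$ to the grid. Since $s\le1/\varepsilon$, the resulting error in each score is $O(m/N)\le1/(4s)$.

### D.3 The objective ($q=2$)

For each grid point, select the list of all items. The direction of $i$ is up if $G_i\ge\beta F_i^*$, and down otherwise. This list is allowed because $np\ge\varepsilon^{-\delta/2}$.

Suppose that $L_p(F)\le(1+\varepsilon)L_p^*$. Any two scores differ by at most $2m\bar\alpha$, so $L_p(F)\ge e^{-4m\bar\alpha}L_p(0)$. The assumption on $L_p(0)$ then gives $\bar\alpha\ge c_3/m$ for a constant $c_3\in(0,1]$.

By Lemma 1, we may change $\alpha_0$ so that

$$\frac1n\sum_i\min\{(F_i-F_i^*)^2,1\}\le\varepsilon/c_1.\tag{11}$$

Some item has $|F_i-F_i^*|<1$, so $|\alpha_0|\le m\bar\alpha+D+1$. Thus $\alpha_0/\bar\alpha$ and $1/\bar\alpha$ are $O(m)$, and $(\alpha_0,\dots,\alpha_m,1)/\bar\alpha$ rounds to a grid point.

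By (P), at least $np/4$ items have $|\tilde F_i-\beta F_i^*|\ge u\ge1/s$. Allowing for the rounding of $\tilde F$ and $\beta$, each of them has

$$|F_i-F_i^*|\ge\frac{\bar\alpha}{2s}\ge\frac{c_3}{2ms}.$$

The left side of (11) is therefore at least

$$\frac{c_3^2\,p}{16m^2s^2}\ge\frac{c_3^2\,\varepsilon^{1-\delta/2}}{16m^2}>\varepsilon/c_1,$$

a contradiction.

### D.4 Misordered pairs ($q=1$)

The intercept does not affect the order, so set $\alpha_0=0$.

For each grid point, cover $[-m,m]$ by $k=\lceil2ms\rceil$ disjoint intervals of length at most $1/s$. Let $r=\lfloor n/(6k)\rfloor$. Since $s\le n\varepsilon^\delta$, we have $r\ge n/(7k)$.

Pack items whose $G$-values lie in the same interval into disjoint *bundles* of size $3r$. At most $3rk\le n/2$ items are left over, so we can keep $k$ bundles. Split each bundle into thirds by item number. Select the first third with direction up and the last third with direction down. These $2k$ lists are allowed because

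$$rp\ge\frac{n\varepsilon^{1-\delta/2}}{21m}\ge\varepsilon^{-\delta/3}.$$

Now round $F/\bar\alpha$ to the grid. By (P), each bundle has a set $U$ in its first third and a set $U'$ in its last third, both of size at least $rp/4$, such that

$$\tilde F_i-\tilde F_{i'}\ge2u-1/s\ge1/s\qquad(i\in U,\ i'\in U').$$

Hence $\min_UF>\max_{U'}F$. Each item of the middle third is therefore misordered with all of $U$ or with all of $U'$. It follows that

$$\operatorname{inv}(F)\ge kr\cdot\frac{rp}4\ge\frac{n^2\varepsilon^{1-\delta/2}}{588m}>\varepsilon n^2.$$

### D.5 The exact order ($q=0$)

Again set $\alpha_0=0$. Here $s\le n^{1-\delta}$ and $p\ge n^{\delta/2-1}$. There are $k=\lfloor n/g\rfloor$ full groups.

For each grid point, call a full group *tight* if it contains items $i,i+1$ with $G_{i+1}-G_i\le u$. If at least $k/2$ groups are tight, select one such $i$ from each, with direction up. This list is allowed because $kp/2\ge n^{\delta/3}$.

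Round $F/\bar\alpha$ to the grid. If at least $k/2$ groups are tight, (P) gives a selected $i$ in a clean group that is pushed up. Then $i+1$ is pushed down, so $\tilde F_{i+1}-\tilde F_i\le-u$. Hence $F_{i+1}<F_i$.

Otherwise at least $k/2$ full groups are not tight. From the first to the last item of such a group, $G$ rises by more than $(g-1)u$. By the first part of (6), $\tilde F$ rises by at least $(g-1)u-2m^2u=2u$, so $F/\bar\alpha$ rises by at least $1/s$. If $F$ were increasing, the range of $F/\bar\alpha$ would be at least

$$\frac k{2s}=\Omega(n^\delta/m^2)>2m.$$

This is impossible, since all its values lie in $[-m,m]$. In both cases $\operatorname{inv}(F)>0$. □

## E. PROOF OF THEOREM 4

**The iterates.** Write $\bar i=n+1-i$ and $H=\{2,\dots,n/2\}$. We maintain two invariants: $F_{\bar i}=-F_i$ for all $i$, and $F$ has a common value $z$ on $H$. Both hold at $F=0$.

Since $W\equiv1/2$ and $T_{ij}=T_{\bar j\bar i}$, the invariants imply that $w_{\bar i}=-w_i$ and that $w$ is constant on $H$. The learner returns $h(i)=\operatorname{sign}(w_i)$ and $h(\bar i)=-h(i)$ for $i\le n/2$. This maximizes $\theta$ and preserves the invariants.

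Let $\sigma$ be the value of $h$ on $H$. While $\|F\|_\infty\le1$, all $\gamma_{ij}$ are $\Theta(n^{-2})$. Pairs containing item $1$ or item $n$ then account for an $O(1/n)$ fraction of $\mu$ and of $\nu$. On the remaining pairs $M$ is constant. Among the remaining items, those labeled $1$ have score $\sigma z$ and the others have score $-\sigma z$. Therefore

$$\mu/\nu=e^{-4\sigma z}(1+O(1/n)),\qquad\alpha=-2\sigma z+O(1/n).$$

The next value of $z$ is $z+\sigma\alpha/2=O(1/n)$, with an absolute implied constant. By induction every step is $O(1/n)$. For a small enough $c>0$, we thus have $\|F\|_\infty\le0.05$ throughout the first $\lfloor cn\rfloor$ rounds.

**The minimizer.** The matrix $M$ takes one value on feedback pairs and another on all other pairs. Since $E_T\le2E_W$, the ratio of these values at $F^*$ is

$$R=\frac{E_T/(2E_W)+3/4}{E_T/(2E_W)+1/4}\ge\frac75.$$

Equation (8), with the normalization of Appendix A, shows that both $e^{2F_1^*}$ and $e^{-2F_n^*}$ equal $R(1+O(1/n))$. Hence $F_1^*-F_n^*\ge0.3$ for large $n$.

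During the first $\lfloor cn\rfloor$ rounds, $d=F-F^*$ therefore satisfies $|d_1-d_n|\ge0.2$. Lemma 1 gives $L_p(F)/L_p^*-1\ge c_1/(100n)$. In particular $w\ne0$, so $\mu-\nu=\theta>0$ and MRR does not stop early. Taking $c<c_1/100$ completes the proof. □
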